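# The Limits of Total Resistance Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to reduce oversquashing in a graph neural network is to add $k$ edges that lower the total effective resistance of the input graph. Black, Wan, Nayyeri and Wang proposed a greedy algorithm, GTR, for this task and asked how well the optimal edges can be approximated. In this paper, we bound the fraction of the optimal decrease that can be obtained. Under the Small-Set Expansion Hypothesis, it is NP-hard to guarantee any fixed fraction above $1/2$. Assuming only P ≠ NP, there is no approximation scheme. Unconditionally, we construct simple unweighted graphs on which GTR obtains at most a $\sin^2(1/\sqrt2)+\varepsilon\approx0.422$ fraction. This answers the question of Achterberg and Kooij whether the greedy ratio can fall below $1-1/e$. Our bounds also hold when parallel edges are allowed, and there they are close to tight: GTR then always obtains a $1-e^{-1/2}\approx0.393$ fraction.

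## 1 Introduction

Message passing networks struggle to move information through the bottlenecks of a graph. Black et al. (2023) bounded this *oversquashing* in terms of effective resistance and proposed adding edges to lower the total resistance $R_{\rm tot}$. Their Greedy Total Resistance (GTR) algorithm adds the best single edge at every step. They showed that it is suboptimal on a five-vertex path, and left open what GTR, or any other efficient algorithm, can guarantee.

We measure a rewiring by the decrease in $R_{\rm tot}$ it achieves, relative to the best decrease possible with $k$ edges. The natural benchmark is $1-1/e\approx0.632$, the greedy guarantee for monotone submodular functions (Nemhauser et al., 1978). We show that this benchmark is out of reach. The reason is that edges can cooperate: a set of edges can be worth almost twice as much per edge as the best single edge, and such a set can be hard to find.

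**Contributions.**

- In Section 3, we show that the total resistance of a simple unweighted graph can simulate the energy of an arbitrary current in an arbitrary weighted network. The simulation holds even though new edges may be placed anywhere.
- In Section 4, we prove that the optimal decrease is hard to approximate within $1/2+\varepsilon$ under the Small-Set Expansion Hypothesis. It is also hard to match the best $k$ edges using $(2-\varepsilon)k$ edges. We rule out an approximation scheme under P ≠ NP.
- In Section 5, we construct graphs on which GTR has ratio at most $\sin^2(1/\sqrt2)+\varepsilon$ for every tie-breaking rule. A short companion bound shows how little room remains.

Complete proofs appear in the Appendix.

**More on related work.** Kooij and Achterberg (2023) proved that finding the optimal $k$ edges exactly is NP-hard. We know of no earlier constant-factor inapproximability result for this problem. Chan et al. (2022) used small-set expansion to prove hardness for a different problem, weighted $s$–$t$ resistance network design. There the input prescribes the terminals and the candidate edges. Here it prescribes neither, which is the obstacle that Section 3 removes.

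Summers et al. (2015) claimed that the decrease is submodular, and later corrected the claim. Zhou et al. (2025) gave a graph-dependent guarantee for the greedy algorithm. Achterberg and Kooij (2026) showed that an elementwise submodularity ratio can tend to zero. As recorded by Balic (2026), they left open whether the greedy ratio is ever below $1-1/e$. Balic's computer search found a 40-vertex graph with ratio at most $0.862$.

One can instead compare the total resistance that *remains*. For that objective, Yalamanchili and Bhaskara (2026) gave bicriteria algorithms, and Balic (2026) showed that GTR has an unbounded approximation factor. On Balic's family, however, GTR obtains a $1-o(1)$ fraction of the optimal decrease, so that family does not limit the ratio studied here.

## 2 Background

### 2.1 Total Resistance and GTR

Let $G$ be a connected graph with $n$ vertices and Laplacian $L$. For $\chi=1_u-1_v$, the **effective resistance** is $R_{u,v}=\chi^TL^+\chi$ and the **biharmonic distance** is $B_{u,v}=\|L^+\chi\|$. The **total resistance** is $R_{\rm tot}=\sum_{\{u,v\}}R_{u,v}=n\operatorname{tr}L^+$.

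For a multiset $T$ of vertex pairs, let $L_T$ be the Laplacian of $G+T$, and let
$$\Delta(T)=R_{\rm tot}(G)-R_{\rm tot}(G+T).$$
For a single pair, $\Delta=nB_{u,v}^2/(1+R_{u,v})$ (Black et al., 2023).

Let $\mathrm{OPT}_k$ be the largest $\Delta(T)$ over sets of at most $k$ non-edges. GTR repeatedly adds a non-edge giving the largest decrease. In the **parallel variant**, both GTR and the optimum may also add copies of existing edges. Theorems 3.1, 4.1, 4.2 and 5.1 hold for both variants.

### 2.2 Shorting in Weighted Networks

A **network** is a connected graph on a set $U$ of **terminals**, with positive conductances $w$ and a nonconstant potential $f\in\mathbb R^U$. Let $H$ be its Laplacian and let $d=Hf$. For a set $S$ of terminal pairs and a zero-sum $y\in\mathbb R^U$, define the quadratic form
$$J_S(y)=\max\{2\langle y,x\rangle-x^THx:\ x(u)=x(v)\text{ for all }\{u,v\}\in S\}.$$
This is the energy needed to route $y$ once each pair in $S$ is **shorted**, that is, identified. Put $\operatorname{gain}(S)=J_\emptyset(d)-J_S(d)$. Substituting $g=f-x$ gives
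$$\operatorname{gain}(S)=\min\{g^THg:\ g(u)-g(v)=f(u)-f(v)\text{ for all }\{u,v\}\in S\}.\tag{1}$$

Shorting a further pair $\{u,v\}$, not yet identified, subtracts the rank-one form $J_S(\cdot,\chi)^2/J_S(\chi)$ from $J_S$. The gain therefore increases by
$$\frac{(f_S(u)-f_S(v))^2}{R^S_{u,v}},\tag{2}$$
where $f_S$ is the potential induced by $d$ and $R^S$ is the resistance, both in the shorted network. A **greedy run** repeatedly shorts a pair maximizing (2).

We use standard facts about electrical networks (Lyons and Peres, 2016), including Rayleigh monotonicity, Thomson's principle, and the following two.

- **Kron reduction.** The least energy of a potential with prescribed values on a vertex set $Z$ is the Laplacian form of a connected weighted graph on $Z$. This graph has the same effective resistances as the original.
- **Foster's theorem.** A connected weighted graph on $Z$ satisfies $\sum_{\{p,q\}}w_{pq}R_{p,q}=|Z|-1$.

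### 2.3 Small-Set Expansion

For a regular graph with normalized adjacency matrix $A$, write $A(X,Y)=\sum_{u\in X,v\in Y}A_{uv}$. The **Small-Set Expansion Hypothesis** (SSEH; Raghavendra and Steurer, 2010) states that for every $\eta>0$ there is $\delta>0$ such that the following cases are NP-hard to distinguish, for a regular graph on $\nu$ vertices and $k=\delta\nu$.

- **Yes:** some set $X$ of size $k$ has $A(X,X)\ge(1-\eta)k$.
- **No:** every set $X$ of size $k$ has $A(X,X)\le\eta k$.

## 3 Simulating Networks with Total Resistance

Fix a network and a budget $K$. Let $M\ge2$ bound $|U|$, $K$, $\max|f|$, the conductances and their reciprocals. The notation $O_M(\cdot)$ hides a fixed polynomial in $M$.

**Theorem 3.1.** *For every integer $s$ exceeding a fixed polynomial in $M$, there are a number $\tau>0$ and a simple connected unweighted graph $G_s$, containing $U$ as an independent set, with the following properties.*

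1. *Every set $S$ of at most $K$ terminal pairs satisfies $\Delta(S)/\tau\ge\operatorname{gain}(S)-O_M(s^{-1/2})$.*
2. *For every multiset $T$ of at most $K$ vertex pairs of $G_s$, some set $S$ of at most $|T|$ terminal pairs satisfies $\Delta(T)/\tau\le\operatorname{gain}(S)+O_M(s^{-1/2})$.*
3. *Suppose every $K$-step greedy run in the network has positive increments and total gain at most $\Lambda$. If $T^{(s)}$ is any output of $K$ steps of GTR on $G_s$, then $\limsup_{s\to\infty}\Delta(T^{(s)})/\tau\le\Lambda$.*

*For rational data, $G_s$ and $\tau$ are computable in time polynomial in $s$ and the input length.*

**Construction.** Write $d=\sigma(p^+-p^-)$, where $\sigma=\|d\|_1/2$ and $p^\pm$ are probability vectors. Add to $U$ two **clouds** $C_+$ and $C_-$, each with $N=s^4$ nodes. A **strand** is a path of $s^8$ edges with new interior vertices. Place

- $\lceil s^7w_{uv}\rceil$ strands between terminals $u$ and $v$;
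- one *inner* strand between any two nodes of the same cloud;
- $\lceil s^2p^\pm_u\rceil$ strands between each node of $C_\pm$ and each terminal $u$.

This is $G_s$. Let $n$ be its number of vertices and put $\tau=sn^2/(4\sigma^2)$.

*Sketch of proof of Theorem 3.1.* Almost all vertices lie on inner strands, so the two clouds dominate the objective. No small set of edges can control a cloud directly. It can only influence the cloud through the terminals. The first lemma makes this precise, with $\operatorname{Var}$ denoting variance over a uniformly random vertex.

**Lemma 3.2.** *If $s\,z^TLz\le1$ and $Lz$ is supported on at most $2K$ vertices of $G_s$, then*
$$\operatorname{Var}(z)=\tfrac14\langle p^+-p^-,z|_U\rangle^2+O_M(s^{-1/2}).$$

For zero-sum $y$ supported on $U$, let $E_T(y)=y^TL_T^+y/s$. The second lemma compares this form with $\Delta$ and with $J$.

**Lemma 3.3.** *Let $T$ consist of at most $K$ pairs, with endpoint set $W$.*

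*(a) $\Delta(T)/\tau=E_\emptyset(d)-E_T(d)+O_M(s^{-1/2})$.*

*(b) There is a map $\varphi:W\to U$, fixing terminals, such that $E_{T'}\ge(1-O_M(1/s))J_{\varphi(T')}$ for every $T'\subseteq T$.*

*(c) If $W\subseteq U$, then $E_T(y)\le J_T(y)+K\|y\|_1^2/s$. Also, $E_\emptyset\le J_\emptyset$.*

Here $\varphi(T')$ omits pairs mapped to a single terminal. Parts 1 and 2 of the theorem follow directly, and part 3 follows by induction on the steps of GTR. See Appendices A.1–A.3. ∎

## 4 Hardness of Rewiring

**Theorem 4.1.** *Assume SSEH and fix $\beta,\varepsilon>0$. Given a simple connected graph, an integer $k$ and a rational $t>0$, it is NP-hard to distinguish the following cases.*

- *$\mathrm{OPT}_k\ge t$.*
- *Every multiset $T$ of at most $\beta k$ pairs has $\Delta(T)\le(\beta/2+\varepsilon)t$.*

The relevant range is $\beta/2+\varepsilon<1$, where the cases are disjoint. Since $\Delta(T)$ is efficiently computable, $\beta=1$ rules out every fixed approximation ratio above $1/2$. Taking $\beta$ close to $2$ rules out matching $\mathrm{OPT}_k$ with $(2-\varepsilon)k$ edges.

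*Sketch of proof of Theorem 4.1.* Take the bipartite double cover of a small-set expansion instance, with $f=\pm1$ on its two sides. Matching the two copies of a non-expanding set gains about $4$ per pair. If all small sets expand, the gain is at most about $2$ per pair. Theorem 3.1 transfers this gap to total resistance. See Appendix A.4. ∎

A smaller gap follows from the standard assumption alone (Appendix A.5).

**Theorem 4.2.** *There is $\varepsilon>0$ such that approximating $\mathrm{OPT}_k$ within a factor $1-\varepsilon$ is NP-hard.*

## 5 The Worst Case of GTR

**Theorem 5.1.** *For every $\varepsilon>0$ there are a simple connected graph and a budget $k$ such that every output $T$ of $k$ steps of GTR satisfies*
$$\Delta(T)\le\left(\sin^2\tfrac1{\sqrt2}+\varepsilon\right)\mathrm{OPT}_k.$$

*Sketch of proof of Theorem 5.1.* We join two mirror-image networks by a very weak edge. Matching vertices to their mirror images serves both halves at once. A single crossing pair is almost worthless, so a greedy run never starts this matching. It shorts a sequence of decoys instead, each of which also lowers the value of the later choices. Tuning the conductances of the decoys gives the constant. See Appendix A.6. ∎

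**How much room remains.** The cooperation used in both constructions is as strong as it can be.

**Proposition 5.2.** *In a connected multigraph, for every multiset $T$ of $k$ pairs, some single pair, possibly adjacent, decreases $R_{\rm tot}$ by at least $\Delta(T)/(2k-1)$. The factor $2k-1$ is best possible for every $k$. Consequently, in the parallel variant, $r$ steps of GTR achieve a decrease of at least $(1-e^{-r/(2k)})\mathrm{OPT}_k$.*

The proof is in Appendix A.7. For the parallel variant we obtain the following ranges.

| Worst-case ratio | At least | At most |
|---|---|---|
| GTR with $k$ edges | $0.3934$ | $0.4221$ |
| Best efficient algorithm with $k$ edges | $0.3934$ | $1/2$ |
| Best efficient algorithm with $\beta k$ edges, large $k$ | $\beta/2-\beta^2/8$ | $\beta/2$ |

The last two upper bounds assume SSEH and P ≠ NP. Under these assumptions, GTR is asymptotically optimal among polynomial-time algorithms as $\beta\to0$.

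## 6 Concluding Remarks

GTR can miss more than 57% of the achievable decrease in total resistance. Under SSEH, no efficient replacement can guarantee more than half of it. When parallel edges are allowed, the guarantee of GTR can therefore be improved by a factor of at most $1.28$.

**Limitations and future work.** We do not determine the exact constants in the first two rows of the table, and we prove the positive guarantee only for the parallel variant. The factor $1/2$ depends on SSEH, and it would be interesting to derive it from P ≠ NP. Our graphs are very large and do not describe the behavior of GTR on benchmark data. Finally, our reductions concern the decrease in total resistance. They give no constant-factor hardness for the resistance that remains.

## A Proofs

In A.1–A.3, the energy of a function $z$ on $G_s$ is $\mathcal E(z)=s\,z^TLz$. In this scaling, an edge has conductance $s$ and a strand has conductance $s^{-7}$. If $z$ has energy $e_\pi$ on a strand $\pi$, Cauchy–Schwarz gives
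$$(z(v)-z(v'))^2\le s^7e_\pi\qquad\text{for }v,v'\in\pi.\tag{3}$$
In particular, $\mathcal E(z)\ge z|_U^TH\,z|_U$. Any two terminals are joined in the network by a path of resistance at most $M^2$, so
$$(x(u)-x(v))^2\le M^2x^THx\qquad\text{for }x\in\mathbb R^U.\tag{4}$$

There are $O_M(s^7)$ strands that are not inner, and each has a terminal as an endpoint. Hence $n=(1+O_M(1/s))s^{16}$. Each cloud, together with its inner strands, contains a $\frac12+O_M(1/s)$ fraction of the vertices.

### A.1 Proof of Lemma 3.2

Let $W$ be the support of $Lz$. Shift $z$ so that it vanishes at some terminal. By (4), $|z|\le M$ on $U$.

**The mean of a cloud.** Fix a cloud $C$ with probability vector $p$, and let $\bar z$ be the mean of $z$ over its $N$ nodes. By (3),
$$\sum_{v\in C}(z(v)-\bar z)^2=\frac1N\sum_{\{v,v'\}\subseteq C}(z(v)-z(v'))^2\le s^3.\tag{5}$$
Put $q_u=\lceil s^2p_u\rceil$, $Q=\sum_uq_u$ and $\zeta=\sum_uq_uz(u)/Q$. Then $s^2\le Q\le s^2+M$ and $\zeta=\langle p,z|_U\rangle+O_M(s^{-2})$.

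Call $v\in C$ *clean* if $W$ contains neither $v$ nor an interior vertex of a strand at $v$. At most $4K$ nodes are not clean. If $v$ is clean, then $z$ is harmonic at $v$ and linear on every strand at $v$. Thus $N(z(v)-\bar z)+Q(z(v)-\zeta)=0$, or
$$z(v)-\bar z=\frac{Q}{N+Q}(\zeta-\bar z).$$
The deviations $z(v)-\bar z$ sum to zero over $C$. Bounding their sum over the unclean nodes by (5) and Cauchy–Schwarz gives
$$\frac{(N-4K)Q}{N+Q}\,|\zeta-\bar z|\le\sqrt{4Ks^3}.$$
The coefficient on the left is at least $s^2/4$. Hence the two cloud means satisfy
$$\bar z_\pm=\langle p^\pm,z|_U\rangle+O_M(s^{-1/2}).\tag{6}$$

**The variance.** Let $z^*$ equal $\bar z_\pm$ on $C_\pm$ and its inner strands, and zero elsewhere. On an inner strand $\pi$ with endpoint $v$, (3) gives $(z-z^*)^2\le2(z(v)-\bar z_\pm)^2+2s^7e_\pi$. By (5), these strands contribute $O(s^8(Ns^3+s^7))=O(s^{15})$ to $\|z-z^*\|^2$.

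On any other strand, $z^2\le2M^2+2s^7e_\pi$. The remaining vertices therefore contribute $O_M(s^{15})$, and $\|z-z^*\|^2/n=O_M(1/s)$.

It follows that the standard deviations of $z$ and $z^*$ differ by $O_M(s^{-1/2})$. Since $\operatorname{Var}(z^*)=\frac14(\bar z_+-\bar z_-)^2+O_M(1/s)$, the lemma follows from (6). ∎

### A.2 Proof of Lemma 3.3

**(a)** The matrix $D=(L^+-L_T^+)/s$ is positive semidefinite and annihilates constants. Since $sLD=(L_T-L)L_T^+$, it has rank at most $K$, and $L$ maps its range to vectors supported on $W$.

Write $D=\sum_iz_iz_i^T$ with at most $K$ vectors $z_i$ in its range. Evaluating $z_iz_i^T\preceq L^+/s$ at $Lz_i$ gives $\mathcal E(z_i)\le1$. Lemma 3.2 now yields
$$\frac{\Delta(T)}\tau=4\sigma^2\sum_i\operatorname{Var}(z_i)=\sum_i\langle d,z_i\rangle^2+O_M(s^{-1/2}).$$
The last sum is $E_\emptyset(d)-E_T(d)$.

**(b)** Fix a terminal $u_0$. We extend each $x\in\mathbb R^U$ to a function $z$ on $G_s$. Give all cloud nodes the value $x(u_0)$. Interpolate linearly on strands whose interior avoids $W$.

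Each of the at most $2K$ remaining strands has a subpath of length at least $s^8/(2K+1)$ whose interior avoids $W$. Fix such a subpath, interpolate linearly on it, and keep $z$ constant on either side. Every $v\in W$ now has $z(v)=x(\varphi(v))$ for a terminal $\varphi(v)$ that does not depend on $x$, and $\varphi$ fixes terminals.

Inner strands have no energy. The strands from clouds to terminals have total conductance $O_M(s^4s^2s^{-7})=O_M(1/s)$. Rounding the numbers of terminal strands, and using the shorter subpaths, add conductance $O_M(s^{-7})$. By (4),
$$\mathcal E(z)\le(1+O_M(1/s))\,x^THx.$$

If $x$ is constant on each pair of $\varphi(T')$, the edges of $T'$ add no energy to $z$. Substitute these functions into
$$E_{T'}(y)=\max_z\{2\langle y,z\rangle-s\,z^TL_{T'}z\}\tag{7}$$
and maximize over $x$ to obtain (b).

**(c)** By (7) and $\mathcal E(z)\ge z|_U^THz|_U$, the value $E_T(y)$ is at most the energy of routing $y$ in the network with added edges of conductance $s$ on $T$. In particular, $E_\emptyset\le J_\emptyset$.

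Take the electrical flow for $y$ in the shorted network. It has energy $J_T(y)$. It is acyclic, so the inflow and the outflow of each class of identified terminals are at most $\|y\|_1/2$.

Now undo the identifications. The imbalances within a class sum to zero, and their absolute values sum to at most $2\|y\|_1$. Route them along a spanning tree of that class in $T$. Each tree edge carries at most $\|y\|_1$, so the added energy over all classes is at most $K\|y\|_1^2/s$. Thomson's principle gives (c). ∎

### A.3 Proof of Theorem 3.1

Lemma 3.3(b) and (c) give $E_\emptyset(d)=J_\emptyset(d)+O_M(1/s)$. Part 1 then follows from (a) and (c). Part 2 follows from (a) and (b) with $S=\varphi(T)$.

For part 3, let $T_t$ be the first $t$ edges chosen by GTR, and take $\varphi$ from (b) applied to $T_K$. Pass to a subsequence of values of $s$ that attains the limit superior and on which the image of each of the $K$ edges is constant. Put $S_t=\varphi(T_t)$.

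We show by induction that $S_0,\dots,S_t$ is a greedy run and that $E_{T_t}\to J_{S_t}$ as quadratic forms. The case $t=0$ follows from (b) and (c).

Assume the claim for some $t<K$. Let $\mu>0$ be the largest increment available after $S_t$, attained by a pair $e$ with vector $\chi$. This pair is not in $T_t$, since otherwise it would already be shorted in $S_t$. So GTR is allowed to add it. By the Sherman–Morrison formula,
$$E_{T_t}(d)-E_{T_t+e}(d)=\frac{E_{T_t}(d,\chi)^2}{1/s+E_{T_t}(\chi)}\longrightarrow\mu.$$

The forms $E_{T_t}-E_{T_{t+1}}$ are bounded. Let $F$ be any limit point. GTR does at least as well as $e$, so (a) gives $F(d)\ge\mu$. By (b),
$$0\le F\le F':=J_{S_t}-J_{S_{t+1}}.$$
The form $F'$ has rank at most one, so $F$ is a multiple of $F'$. Also $F'(d)\le\mu$. Hence $F=F'$ and $F'(d)=\mu$, which proves both parts of the claim for $t+1$.

Finally, (a) gives $\Delta(T_K)/\tau\to\operatorname{gain}(S_K)\le\Lambda$. ∎

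### A.4 Proof of Theorem 4.1

Let $\eta$ be small in terms of $\beta$ and $\varepsilon$. Take an instance from Section 2.3, where we may assume $k\ge2$. Create terminals $v^+$ and $v^-$ for each vertex $v$, with $f(v^\pm)=\pm1$. For all $u,v$, join $u^+$ to $v^-$ with conductance $A_{uv}+\eta/\nu$. This network is connected, and every terminal has weighted degree $1+\eta$.

**Yes case.** Let $S=\{\{v^+,v^-\}:v\in X\}$. A function $g$ feasible in (1) has $g(v^+)-g(v^-)=2$ on $X$. Since $A$ is symmetric,
$$\sum_{u,v\in X}A_{uv}\big(g(u^+)-g(v^-)\big)=2A(X,X).$$
Cauchy–Schwarz gives $\operatorname{gain}(S)\ge4A(X,X)\ge4(1-\eta)k$.

**No case.** Let $|S|\le\beta k$, and let $X_\pm$ be the set of $v$ for which $v^\pm$ is an endpoint in $S$. The set $Y=X_+\cup X_-$ can be split into at most $6\beta+1$ parts of size at most $k/2$. Any two parts lie in a common set of size $k$, so $A(Y,Y)\le(6\beta+1)^2\eta k$.

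In (1), take $g=f$ on the endpoints of $S$ and $g=0$ elsewhere. Then
$$\operatorname{gain}(S)\le(1+\eta)(|X_+|+|X_-|)+2A(Y,Y)+2\eta|X_+|\le(2\beta+O_\beta(\eta))k.$$

**Transfer.** Apply Theorem 3.1 with $K=\lceil\max(1,\beta)k\rceil$. We may take $M=O_{\beta,\eta}(\nu)$, so some $s$ polynomial in $\nu$ makes both errors at most $\eta$.

Put $t=(4-5\eta)k\tau$. In the Yes case, $\mathrm{OPT}_k\ge t$. In the No case, every $T$ with $|T|\le\beta k$ has $\Delta(T)\le(2\beta+O_\beta(\eta))k\tau\le(\beta/2+\varepsilon)t$. ∎

### A.5 Proof of Theorem 4.2

There is $\varepsilon_0>0$ such that, given a cubic graph and an integer $k$, it is NP-hard to distinguish independence number $\alpha\ge k$ from $\alpha\le(1-\varepsilon_0)k$ (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006).

Take two copies of the graph, with edge conductance $\eta=\varepsilon_0/9$. Join every vertex to a new terminal $o$ with conductance $1$. Set $f(v^\pm)=\pm1$ and $f(o)=0$.

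Suppose $I$ is an independent set of size $k$, and short $v^+$ to $v^-$ for all $v\in I$. Exchanging the copies and negating $g$ preserves the problem (1). By convexity, some minimizer is invariant under this map, so $g(o)=0$ and $g(v^\pm)=\pm1$ on $I$. In each copy, a vertex with $i\le3$ neighbors in $I$ contributes at least $\min_x\{x^2+\eta i(1-x)^2\}\ge\eta i/(1+3\eta)$. Therefore
$$\operatorname{gain}\ge2k+\frac{6\eta k}{1+3\eta}\ge(2+6\eta-2\varepsilon_0\eta)k.$$

Suppose instead that $\alpha\le(1-\varepsilon_0)k$. A vertex set $X$ spans at least $|X|-\alpha$ edges, so at most $|X|+2\alpha$ edges leave it. For $|S|\le k$, take $g=f$ on the endpoints of $S$ and zero elsewhere. This gives
$$\operatorname{gain}(S)\le2k+\eta(2k+4\alpha)\le(2+6\eta-4\varepsilon_0\eta)k.$$
The two bounds differ by a constant factor. Theorem 3.1, with errors at most $\varepsilon_0\eta/2$, preserves a constant gap. ∎

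### A.6 Proof of Theorem 5.1

**Parameters.** Fix $\lambda\in(1,2]$ and an integer $m\ge6$. Put $b=1/\sqrt2$, $j=2m-1$, $k=2m$ and $\rho(\theta)=b+\tan\theta-\theta$. Define
$$\theta_t=b\Big(1-\frac{t-1}m\Big),\qquad c_t=\Big(\frac{\tan\theta_t}{\rho(\theta_t)}\Big)^2,\qquad\Gamma_t=j-\sum_{i=t+1}^mc_i.$$
Then $0<c_t\le1$ for $1\le t\le m$, and $\lambda^2<m-1\le\Gamma_0<\dots<\Gamma_m$. Starting from $x_0=1$, define for $1\le t\le m$
$$r_t=\frac1{c_t}+\frac1{\Gamma_{t-1}},\qquad h_t=x_{t-1}(\lambda\sqrt{r_t}-1),\qquad x_t=x_{t-1}\Big(1-\frac{\lambda}{\Gamma_{t-1}\sqrt{r_t}}\Big).$$
We have $r_t>1$, $h_t>0$ and $x_0>x_1>\dots>x_m>0$.

**The network.** One half consists of a root $o$, targets $a_1,\dots,a_j$ and decoys $u_1,\dots,u_m$. Each target is joined to $o$ with conductance $\Gamma_0/j$ and to each $u_t$ with conductance $c_t/j$. Thus a target has weighted degree $1$, and $u_t$ has weighted degree $c_t$. Set
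$$f(o)=0,\qquad f(a_i)=1,\qquad f(u_t)=1+h_t.$$

The other half is a primed copy with $f$ negated. Join $o$ to $o'$ with a conductance $\omega>0$ satisfying $4\omega\max f^2<x_m^2$. This edge carries no current, and the halves evolve independently as long as no crossing pair is shorted.

**A good solution.** Short $\{o,o'\}$ and all pairs $\{a_i,a_i'\}$, which is $k$ pairs in total. A function $g$ feasible in (1) satisfies
$$\big(g(a_i)-g(o)\big)-\big(g(a_i')-g(o')\big)=2.$$
The squares of these two differences sum to at least $2$. Summing over $i$ shows that the gain is at least $2\Gamma_0$.

**The greedy runs.** Say that a half is in *state $t$* if $u_1,\dots,u_t$ have been identified with its root and nothing else in it has been shorted. By symmetry we describe only the unprimed half.

In state $t$, a unit current from $u_i$ to $o$, for $i>t$, raises every target to potential $1/\Gamma_t$. The resistance between $u_i$ and $o$ is therefore $1/c_i+1/\Gamma_t$.

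We claim that in state $t$ the potential induced by $d$, normalized to vanish at $o$, equals $x_t$ on the targets and $x_t+h_i$ at each $u_i$ with $i>t$. The targets share one value by symmetry, and the offset $h_i$ is forced by $d(u_i)=c_ih_i$. The common value follows by induction. Shorting $u_{t+1}$ to $o$ draws the current
$$\frac{x_t+h_{t+1}}{r_{t+1}}=\frac{\lambda x_t}{\sqrt{r_{t+1}}},$$
which lowers the targets from $x_t$ to $x_{t+1}$.

By (2), this step gains $\lambda^2x_t^2$. We check that every other choice within the half gains strictly less. We use the fact that the resistance from a vertex to any other vertex is at least the reciprocal of its weighted degree.

- *The root and $u_i$, with $i>t+1$.* The potential difference is $(x_t-x_{i-1})+\lambda x_{i-1}\sqrt{r_i}$, and the resistance is at least $r_i>1$. The square root of the gain is at most $x_t-x_{i-1}+\lambda x_{i-1}<\lambda x_t$.
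- *The root and a target.* The gain is at most $x_t^2$.
- *Two targets.* The gain is zero.
- *An unshorted decoy $u_i$, and either a target or an unshorted decoy $u_l$ with $h_l\le h_i$.* The gain is at most $c_ih_i^2$. Since $\Gamma_{i-1}>\lambda^2$,
$$\sqrt{c_i}\,h_i\le x_{i-1}\Big(\lambda+\lambda\sqrt{c_i/\Gamma_{i-1}}-\sqrt{c_i}\Big)<\lambda x_{i-1}\le\lambda x_t.$$

A crossing pair has resistance at least $1/\omega$ and potential difference at most $2\max|f|$, so it gains less than $x_m^2$. A pair within a half in state $m$ gains at most $x_m^2$.

Since $x_t$ is strictly decreasing, each of the first $2m$ greedy steps advances a half whose state is smallest. After $k=2m$ steps, both halves are in state $m$. Every greedy run thus has positive increments and total gain
$$\Lambda=2\lambda^2\sum_{t=0}^{m-1}x_t^2.$$

**The limit $m\to\infty$.** We have $(1/\rho)'=-\tan^2\theta/\rho^2$, $\rho(0)=b$ and $1/(2b)=b$. Riemann sums give, uniformly in $t$,
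$$\frac{\Gamma_t}j=1-b\int_0^{\theta_{t+1}}\frac{\tan^2\theta}{\rho(\theta)^2}\,d\theta+O(1/m)=\frac b{\rho(\theta_{t+1})}+O(1/m).$$
In particular,
$$\Gamma_0=\frac{2mb}{\tan b}+O(1),\qquad\frac1{\Gamma_{t-1}\sqrt{r_t}}=\frac bm\tan\theta_t+O(m^{-2}).$$
Taking logarithms in the recurrence for $x_t$ gives
$$\ln x_t=-\lambda\int_{\theta_{t+1}}^b\tan\theta\,d\theta+O(1/m)=\lambda\ln\frac{\cos b}{\cos\theta_{t+1}}+O(1/m).$$
As $\lambda>1$ and $\cos b\le\cos\theta$ on $[0,b]$,
$$\sum_{t=0}^{m-1}x_t^2\le\frac mb\int_0^b\frac{\cos^2b}{\cos^2\theta}\,d\theta+O(1)=\frac mb\sin b\cos b+O(1).$$
Using $2b^2=1$, we conclude that
$$\frac{\Lambda}{2\Gamma_0}\le\lambda^2\sin^2b+O(1/m).$$

Choose $\lambda$ close to $1$ and then $m$ large, so that this is at most $\sin^2b+\varepsilon/2$. Parts 1 and 3 of Theorem 3.1, with $K=k$, show that $G_s$ has the required property for all large $s$. ∎

### A.7 Proof of Proposition 5.2

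**The inequality.** At each of the $2k$ endpoints of $T$, counted with multiplicity, attach a new pendant vertex by a resistor of resistance $1/2$. Let $Z$ be the set of pendant vertices, and write $\hat p$ for the neighbor of $p\in Z$. Adding $T$ is equivalent to shorting the corresponding $k$ pairs in $Z$. Shorting all of $Z$ lowers the energy of every demand at least as much.

Let $w$ be the conductances of the Kron reduction onto $Z$. For each original vertex $v$, put $y_v=1_v-\frac1n\mathbf 1$ and $f_v=L^+y_v$, so that $\operatorname{tr}L^+=\sum_vy_v^TL^+y_v$. By (1), shorting $Z$ lowers the energy of $y_v$ by $\sum_{\{p,q\}}w_{pq}(f_v(\hat p)-f_v(\hat q))^2$. Summing over $v$ gives
$$\Delta(T)\le n\sum_{\{p,q\}}w_{pq}B^2_{\hat p,\hat q}\le\Big(\max_{u\ne v}\frac{nB_{u,v}^2}{1+R_{u,v}}\Big)\sum_{\{p,q\}}w_{pq}(1+R_{\hat p,\hat q}).$$
The resistance between $p$ and $q$ is exactly $1+R_{\hat p,\hat q}$. By Foster's theorem, the last sum is $2k-1$.

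**Tightness.** Take the network $K_{k,k}$ with unit conductances and $f=\pm1$ on its sides. A perfect matching gains at least $4k^2$, by the calculation in the Yes case of A.4. By symmetry and Foster's theorem, every edge has effective resistance $(2k-1)/k^2$. Pairs on the same side gain nothing, so a single pair gains at most $4k^2/(2k-1)$. Parts 1 and 2 of Theorem 3.1 transfer this ratio to simple graphs as $s\to\infty$.

**The guarantee.** We use the usual greedy recursion (Nemhauser et al., 1978; Das and Kempe, 2011). Let $T^*$ be optimal, and let $T_t$ be the first $t$ edges of GTR in the parallel variant. By Rayleigh monotonicity, adding $T^*$ to $G+T_t$ decreases the total resistance by at least $\mathrm{OPT}_k-\Delta(T_t)$. By the inequality above, the next greedy step obtains at least a $1/(2k-1)$ share of this amount. Therefore
$$\mathrm{OPT}_k-\Delta(T_r)\le\Big(1-\frac1{2k-1}\Big)^r\mathrm{OPT}_k\le e^{-r/(2k)}\,\mathrm{OPT}_k.\qquad∎$$
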